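# Sharp Dimension-Free Thresholds for the Number of Long Persistence Bars in Fixed Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be a set of $n$ points with nonnegative weights in a Euclidean space of any dimension. We prove that, for each fixed homological degree and each fixed $c>1$, the persistence barcode of the distance function to $P$ has at most
$$n^{c^2/(c^2-1)+o(1)}$$
bars whose death exceeds $c$ times their birth. The exponent depends on neither the dimension nor the degree. Conversely, for every positive integer $s<c^2/(c^2-1)$, there is a fixed degree in which unweighted point sets can have $n^{s-o(1)}$ such bars. So, for each integer $s\ge2$, the ratio $\sqrt{s/(s-1)}$ is the exact threshold between $n^{s-o(1)}$ long bars in some fixed degree and polynomially fewer in every fixed degree. The same bounds, with $c^2$ in place of $c$, hold for the smallest size of a $c$-approximate filtration through a fixed degree. In particular, the threshold for approximations of truly subquadratic size is $2^{1/4}$.

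## 1 Introduction

How many significant topological features can $n$ points have? Persistent homology assigns a bar to each hole that appears in the union of growing balls around the points. A hole is considered significant when the radius at which it dies is a definite factor larger than the radius at which it is born. The long bars are what one hopes to learn from the data, and every approximation of the barcode has to represent them.

The answer is known when the ambient dimension $D$ is fixed. Edelsbrunner and Pach [10] showed that the $k$th Betti number of a union of $n$ equal balls can be of order $n^{\min\{k+1,\lceil D/2\rceil\}}$. However, only $O(n)$ bars have death-to-birth ratio above a constant $c>1$ [21, 9]. The hidden constant is at least exponential in $D$, so this says little about high-dimensional data.

Sheehy [22] proved that a random projection to $O(\log n/\varepsilon^2)$ dimensions changes the barcode by a factor of only $1+O(\varepsilon)$. He deduced that bars of very high degree are short. The aim of the projection is to reduce complexity, and this leaves the question of how much complexity is really there. In logarithmic dimension, a bound that is exponential in the dimension is a power of $n$, and the exponent is what matters.

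In this paper, we determine that exponent up to an additive one, and we find exactly where it reaches each integer. Let $B_k(n,c)$ be the largest number of degree-$k$ bars of ratio greater than $c$, over all sets of at most $n$ nonnegatively weighted points in all Euclidean spaces. Put
$$\theta(c):=\frac{c^2}{c^2-1}.$$
We prove in Theorem 6 that, for fixed $k$ and $c$,
$$B_k(n,c)\le n^{\theta(c)+o(1)}.$$
We prove in Theorem 9 that, for fixed integers $s\ge2$ and $g\ge0$ and fixed $c$,
$$B_{s-1+2g}(n,c)=\Omega\!\left(\frac{n^s}{\log^{2gs}n}\right)\qquad\text{whenever}\qquad 1<c^2<\frac{1-1/(s+g+1)}{1-1/s}.$$
The right-hand side of this condition tends to $s/(s-1)$ as $g$ grows, and $c^2=s/(s-1)$ is exactly where $\theta(c)=s$.

For example, below the ratio $\sqrt2$ some degree can have almost $n^2$ long bars. Above it, every fixed degree has a truly subquadratic number. For $c=1+\varepsilon$, the worst exponent over all fixed degrees is $1/(2\varepsilon)+O(1)$.

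Two lines of earlier work lead to this question. One is dimension reduction for persistent homology, which was also developed by Kerber and Raghvendra [13], Lotz [17], and Arya, Boissonnat, Dutta, and Lotz [3]. The other is the search for small approximate filtrations in high dimensions, where the closest results are those of Choudhary, Kerber, and Raghvendra. They obtained polynomial size with polylogarithmic approximation factors [7, 8]. They also obtained a $(1+\varepsilon)$-approximation whose $k$-skeleton has size $n\,2^{O(D\log D+Dk)}\varepsilon^{-O(D)}$ [6]. Their lower bound [7] gives $n^{\Omega(\log\log n)}$ bars, with ratios that tend to one. Kerber and Sharathkumar [14] used coresets to approximate the Čech filtration from a skeleton of bounded dimension, although the completed complex may still be large. Some geometric assumption is necessary: McCabe [18] showed that Rips filtrations of arbitrary metrics can have $\Omega(n^{k+1})$ degree-$k$ bars of ratio two.

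Our upper bound replaces random projection by Gaussian noise. We hash each point of a Čech simplex to a Brownian path that drifts in the direction of that point. A multiplicative weights rule recovers the point approximately and compresses the hash to about $\theta(c)\log_2n$ bits. The rule continually recenters the data, as the data-dependent hashing of Andoni and Razenshteyn [2] does. Indeed, $\theta(c)-1$ is their exponent $1/(2a^2-1)$ at $a=c/\sqrt2$.

A short hash does not by itself bound homology, because a small cover can have a large nerve. We therefore cut the path into many independently hashed pieces and replace the nerve by a subcomplex of a product of simplices. A $k$-cell of this complex costs only $k$ more pieces than a vertex.

Our lower bound starts from the regular simplex, which has many bars but only short ones. We attach to each vertex a subcomplex of a complex of polylogarithmic size. These subcomplexes are chosen so that the next $g$ skeleta of the simplex cannot kill any class in the relevant degree.

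## 2 Background

**Distance Functions** Each point $p$ of a finite set $P\subset\mathbb R^D$ has a weight $w(p)\ge0$. As in [22], we write
$$\pi_p(y):=\sqrt{\|y-p\|^2+w(p)^2},\qquad \mathrm d_P(y):=\min_{p\in P}\pi_p(y).$$
The sublevel set $F_\alpha=F_\alpha(P):=\mathrm d_P^{-1}[0,\alpha]$ is a union of balls. Zero weights give the ordinary distance function.

**Persistent Homology** Homology is taken over an arbitrary fixed field. The barcode of $\mathrm d_P$ in degree $k$ is a finite multiset of intervals $[\alpha,\alpha')$. The *ratio* of such a bar is $\alpha'/\alpha$, which is infinite if $\alpha=0$. The rank of $H_k(F_r)\to H_k(F_R)$ is the number of degree-$k$ bars that contain $[r,R]$.

**Approximate Filtrations** A filtered simplicial complex is a *$c$-approximation through degree $k$* if its persistence modules in degrees at most $k$ are multiplicatively $c$-interleaved with those of $\mathrm d_P$. Equivalently [5], the barcodes admit a partial matching that moves endpoints by a factor of at most $c$ and leaves only bars of ratio at most $c^2$ unmatched. The *size* of the approximation is its number of simplices.

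**Čech Complexes and Measures** For $\sigma\subseteq P$, let $\mathrm{rad}(\sigma):=\min_y\max_{p\in\sigma}\pi_p(y)$. The Čech complex $\mathcal C_\alpha$ consists of the sets with $\mathrm{rad}(\sigma)\le\alpha$. We realize it inside the simplex $\Delta(P)$ of probability measures on $P$.

For $\lambda\in\Delta(P)$, define the barycenter and the energy by
$$x(\lambda):=\sum_p\lambda_p\,p,\qquad E(\lambda,y):=\sum_p\lambda_p\,\pi_p(y)^2.$$
With $V(\lambda):=E(\lambda,x(\lambda))$, we have
$$E(\lambda,y)=V(\lambda)+\|x(\lambda)-y\|^2.\tag{1}$$
Let $M_\alpha:=\{\lambda:V(\lambda)\le\alpha^2\}$. By (1), $\mathcal C_\alpha\subseteq M_\alpha$. Filtrations of measures by variance are studied in [1]. We need only the following comparison.

**Lemma 1.** *If $r<1\le R$, then the rank of $H_k(F_r)\to H_k(F_R)$ is at most the rank of $H_k(\mathcal C_1)\to H_k(M_R)$.*

*Proof.* Send $y\in F_r$ to the measure $\lambda^y$ proportional to $\max\{0,1-\pi_p(y)\}$. This is a continuous map to $\mathcal C_1$. The barycenter map sends $M_R$ to $F_R$, because $\mathrm d_P(\cdot)^2\le E(\lambda,\cdot)$ for every $\lambda$.

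The convex function $E(\lambda^y,\cdot)$ is at most $1$ at both $y$ and $x(\lambda^y)$. The segment between these points therefore lies in $F_1$. So the composite $F_r\to\mathcal C_1\subseteq M_R\to F_R$ is homotopic to the inclusion. $\square$

Call a point $x$ *central* if $x=x(\lambda)$ for some $\lambda\in\Delta(P)$ with $\sum_p\lambda_p\|p-x\|^2\le1$. The barycenter of every point of $\mathcal C_1$ is central.

**Poisson Sampling** A single Poisson process can be used to sample from many distributions at once. The next lemma is due to Li and El Gamal [16] and Li and Anantharam [15]. We include its short proof.

**Lemma 2.** *Let $\gamma$ be a probability measure on a Polish space $\Omega$, and let $\ell$ and $q$ be positive probability densities with respect to $\gamma$. Let $\Pi$ be a Poisson process on $\Omega\times(0,\infty)$ with intensity $\gamma\otimes\mathrm{Lebesgue}$. Select the atom $(\omega,h)$ that minimizes $h/\ell(\omega)$, and let $N$ be its rank when the atoms are sorted by increasing $h/q(\omega)$. Then $\omega$ has density $\ell$, and*
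$$\mathbb E[N\mid\omega]\le1+\ell(\omega)/q(\omega).$$

*Proof.* The pairs $(\omega,h/\ell(\omega))$ form a Poisson process of intensity $(\ell\gamma)\otimes\mathrm{Lebesgue}$. So the selected $\omega$ has density $\ell$, and $h/\ell(\omega)$ is an independent exponential variable of mean one.

Given the selected atom, the other atoms form a Poisson process whose intensity is a restriction of the original one. The expected number of them that precede it in the order defined by $q$ is thus at most $h/q(\omega)$. Averaging over $h$ gives the bound. $\square$

**Stochastic Calculus** We use Itô's formula, Girsanov's theorem, and the exponential martingale inequality [20]. The last of these says that a continuous local martingale $L$ with $L_0=0$ satisfies
$$\Pr\big[L_u\ge\zeta\langle L\rangle_u+a\text{ for some }u\big]\le e^{-2\zeta a}\qquad(\zeta,a>0).\tag{2}$$

**Three Baselines** The following bounds are easy to obtain from existing methods.

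- Counting Čech simplices gives $B_k(n,c)\le\binom n{k+1}$. Applying the sparse filtrations of [21] after a random projection does not improve on this, as noted in [7].
- Counting the cells of a fine cubical grid after a random projection gives an exponent independent of $k$. For $c=1+\varepsilon$, it is of order $\varepsilon^{-2}\log(1/\varepsilon)$.
- The regular simplex has $\binom{n-1}{s}$ bars of degree $s-1$ and ratio $s/\sqrt{s^2-1}$. For $c=1+\varepsilon$, this gives a lower bound on the exponent of order $\varepsilon^{-1/2}$.

## 3 The Main Results

Section 3.1 constructs a hash function for central points. Section 3.2 turns it into the upper bound. Section 3.3 proves the lower bound, and Section 3.4 combines the two.

### 3.1 Hashing Central Points

Fix $\delta>0$ and a set $P$ of $n\ge2$ points. Put
$$\beta:=\frac{\delta}{1+\delta},\qquad t:=\frac{2\ln n}{\beta\delta}.$$
These choices give
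$$\delta+\beta=\delta(2-\beta),\qquad \frac{t\delta}2=\frac{\ln n}{\beta}=\Big(1+\frac1\delta\Big)\ln n.\tag{3}$$

Given a Brownian path $Y$ in $\mathbb R^D$, define masses $\mu_p(u)$ and their barycenter $z_u$ by
$$\mu_p(0)=\frac1n,\qquad z_u=\sum_p\mu_p(u)\,p,\qquad d\mu_p=\beta\,\mu_p\,\langle p-z_u,\;dY_u-z_u\,du\rangle.\tag{4}$$
This is a continuous-time form of the Prod rule [4] and a variant of Eldan's stochastic localization [11].

The coefficients of (4) are smooth and tangent to the hyperplane $\sum_p\mu_p=1$. Each $\mu_p$ is a stochastic exponential times $1/n$, so it stays positive. Hence (4) has a global strong solution in $\Delta(P)$, and $z$ is a bounded adapted functional of $Y$. On a finite time interval, adding a bounded drift to $Y$ gives an equivalent law, and the same functional solves (4) under that law.

**Lemma 3.** *Let $x$ be central, let $0<\zeta\le1/8$, and let $T\ge t$. Suppose that $dY_u=x_u\,du+dW_u$ on $[0,T]$, where $W$ is a standard Brownian motion and $x_u$ is deterministic and piecewise constant, with $\|x_u-x\|\le\zeta$. With probability at least $1-e^{-2\zeta^2t}$,*
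$$\int_0^U\|x-z_u\|^2\,du\le\big(\delta+8(1+\delta)\zeta\big)\,U\qquad\text{for all }U\in[t,T].$$

*Proof.* Let $\lambda$ witness that $x$ is central. Write $e_u=\|x-z_u\|$ and $L_U=\int_0^U\langle x-z_u,dW_u\rangle$. By Itô's formula,
$$d\ln\mu_p=\beta\langle p-z_u,\;dY_u-z_u\,du\rangle-\tfrac12\beta^2\|p-z_u\|^2\,du.$$
Integrate this and average over $p$ with respect to $\lambda$. We have
$$\mu_p\le1,\qquad\sum_p\lambda_p\|p-z_u\|^2\le e_u^2+1,\qquad\langle x-z_u,\,x_u-z_u\rangle\ge e_u^2-\zeta(1+e_u^2).$$
It follows that
$$\frac{\ln n}{\beta}\ \ge\ \Big(1-\frac\beta2-\zeta\Big)\int_0^Ue_u^2\,du-\Big(\frac\beta2+\zeta\Big)U+L_U.$$

By (2), with the stated probability we have $-L_U\le\zeta\int_0^Ue_u^2\,du+\zeta t$ for all $U$. For $U\ge t$, the identities (3) then give
$$\Big(1-\frac\beta2-2\zeta\Big)\int_0^Ue_u^2\,du\le\Big(\frac{\delta+\beta}{2}+2\zeta\Big)U=\Big(\delta\Big(1-\frac\beta2\Big)+2\zeta\Big)U.$$
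The factor on the left is at least $1/4$, and dividing by it proves the claim. $\square$

We now cut the path into $m$ pieces and sample each piece with Lemma 2. The important point is that $k$ additional pieces hardly increase the number of likely outcomes.

**Lemma 4.** *Fix $k\ge1$ and $\delta,\eta>0$. There are an integer $m$ and a number $\zeta\in(0,1/8]$ such that, for large $n$, every set $P$ of $n$ points admits*

- *a random map $\Phi$ from $\mathbb R^D$ to a set of letters,*
- *a decoder $y$ from words of $m$ letters to $\mathbb R^D$, and*
- *for independent copies $\Phi_1,\dots,\Phi_{m+k}$ of $\Phi$, a list of at most $n^{1+1/\delta+\eta}$ words of $m+k$ letters, determined by the random seeds of these copies,*

*with the following property. If $x$ is central, $x_1,\dots,x_{m+k}$ are within $\zeta$ of $x$, and $a_j=\Phi_j(x_j)$, then with probability $1-o(1)$,*

*(a) $\|y(a_1,\dots,a_m)-x\|+\zeta\le\sqrt{\delta+\eta}$, and*

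*(b) the word $(a_1,\dots,a_{m+k})$ is on the list.*

*The numbers $m$ and $\zeta$, the threshold on $n$, and the rate of the $o(1)$ term depend only on $k,\delta,\eta$.*

*Proof.* We choose $m$ and $\zeta$ at the end. Put $t_0=t/m$ and $T=(m+k)t_0$. Let $\gamma$ be Wiener measure on the space $\Omega$ of continuous paths $[0,t_0]\to\mathbb R^D$ that start at the origin. Brownian motion with constant drift $v$ has density
$$\ell_v(\omega)=\exp\big(\langle v,\omega(t_0)\rangle-t_0\|v\|^2/2\big).$$
The seed of $\Phi$ is a Poisson process as in Lemma 2, and $\Phi(v)$ is the atom selected by $\ell_v$.

Write $a_j=(\omega_j,h_j)$, and concatenate the increments $\omega_j$ to get a path $Y$ on $[0,T]$. By Lemma 2, $Y$ is a Brownian motion with drift $x_j$ on the $j$th interval $I_j=[(j-1)t_0,jt_0]$. So Lemma 3 applies.

Define
$$y(a_1,\dots,a_m):=\frac1t\int_0^tz_u\,du.$$
By convexity and Lemma 3, $\|y-x\|^2\le\delta+8(1+\delta)\zeta$ with probability $1-o(1)$. This gives (a) when $\zeta$ is small.

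To define the list, let
$$q_j:=\exp\Big(\int_{I_j}\langle z_u,dY_u\rangle-\frac12\int_{I_j}\|z_u\|^2\,du\Big).$$
For almost every $\omega_1,\dots,\omega_{j-1}$, this is a positive probability density in $\omega_j$, since $z$ is bounded. Fix measurable versions for which this holds always.

Consider any word whose $j$th letter is an atom of the $j$th seed. Let $N_j$ be the rank of that letter in the order defined by $q_j$, given the preceding letters. Almost surely, the ranks are finite and determine the word. List the words with
$$N_1\cdots N_{m+k}\le\Lambda:=n^{1+1/\delta+\eta/2}.$$
There are at most $\Lambda(1+\ln\Lambda)^{m+k}$ such sequences of positive integers. This is at most $n^{1+1/\delta+\eta}$ for large $n$.

It remains to prove (b). Put $\rho_j=\ell_{x_j}(\omega_j)/q_j$. By Lemma 2 and Markov's inequality, with probability $1-o(1)$ we have $N_j\le(1+\rho_j)\ln n$ for all $j$. Moreover,
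$$\ln\rho_j=\int_{I_j}\langle x_j-z_u,dW_u\rangle+\frac12\int_{I_j}\|x_j-z_u\|^2\,du.$$
So (2) shows that, with probability $1-o(1)$, every $j$ satisfies
$$\ln(1+\rho_j)\le\ln2+\Big(\frac12+\zeta\Big)\int_{I_j}\|x_j-z_u\|^2\,du+\zeta t_0.$$

Sum these bounds, using $\|x_j-z_u\|^2\le(1+\zeta)\|x-z_u\|^2+2\zeta$ and Lemma 3 with $U=T$. By (3), we get
$$\ln(N_1\cdots N_{m+k})\le\Big(1+\frac km\Big)\Big(1+\frac1\delta+O(\zeta)\Big)\ln n+(m+k)\ln(2\ln n),$$
where the constant in $O(\zeta)$ depends only on $\delta$. For large $m$ and small $\zeta$, this is below $\ln\Lambda$ once $n$ is large. $\square$

### 3.2 Counting Long Bars

We first bound the number of classes that persist across a single interval.

**Theorem 5.** *For every $k\ge1$, $c>1$, and $\theta'>\theta(c)$, there is a constant $C$ with the following property. For every set $P$ of $n$ weighted points in any Euclidean space and every $r>0$,*
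$$\operatorname{rank}\big(H_k(F_r)\to H_k(F_{cr})\big)\le Cn^{\theta'}.$$

*Proof.* Choose $\delta,\eta>0$ with $R:=\sqrt{1+\delta+\eta}<c$ and $1+1/\delta+\eta<\theta'$. Rescale so that $cr=R$, which makes $r<1$. Let $K$ be the $k$-skeleton of $\mathcal C_1$. The map $H_k(K)\to H_k(\mathcal C_1)$ is onto, so by Lemma 1 it suffices to bound the rank of $H_k(K)\to H_k(M_R)$. This rank is at most $n^{k+1}$, so we may assume that $n$ is large.

Take $m$ and $\zeta$ from Lemma 4. Below, "bounded" means bounded in terms of $k,\delta,\eta$. We will factor the inclusion $K\subseteq M_R$, up to homotopy, through a complex with few $k$-cells.

*Step 1: Subdividing and rounding.* Fix an integer $G\ge(4k+5)/\zeta$. Subdivide $K$ barycentrically, at least once, until every simplex has $\ell_1$-diameter less than $1/G$ in $\Delta(P)$. Call the result $K'$. It has three useful properties.

- Each simplex of $K$ is cut into a bounded number of simplices.
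- The supports of the vertices of a simplex of $K'$, viewed as measures on $P$, form a chain under inclusion.
- The last subdivision gives each vertex a *color* in $\{0,\dots,k\}$, and the vertices of a simplex have distinct colors.

For a vertex $v$ of $K'$, let $\hat v$ be the probability measure proportional to $(\lfloor Gv_p\rfloor)_{p\in P}$. The *position* of $v$ is the central point $x(\hat v)$. Rounding discards mass at most $(k+1)/G$, and each simplex of $K$ lies in a unit ball. Hence $\|x(\hat v)-x(v)\|\le2(k+1)/G$.

For $\tau\in K'$, let $x_\tau$ be the position of its vertex of least color. By the choice of $G$,
$$\|x(\hat v)-x_\tau\|\le\zeta\quad\text{and}\quad\|x(\lambda)-x_\tau\|\le\zeta\tag{5}$$
for every vertex $v$ of $\tau$ and every $\lambda\in\tau$.

The purpose of rounding is the following fact. Suppose that $\tau$ has a vertex in the closed simplex $\sigma\in K$. Then every vertex $v$ of $\tau$ has $v_p<1/G$ for $p\notin\sigma$, so $\hat v$ is supported on $\sigma$. Thus
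$$\text{the positions of the vertices of }\tau\text{ lie in a set of bounded size determined by }\sigma.\tag{6}$$
This holds however many simplices of $K$ contain $\sigma$.

*Step 2: Sampling hash functions.* Let $J=\lceil\ln^2n\rceil$. Sample independent copies $\Phi^{j,i,b}$ of $\Phi$, for $j\in[m]$, colors $i$, and $b\in[J]$. We will give each vertex $v$ an *index* $b(v)\in[J]$. If $v$ has color $i$, its $j$th letter is
$$a_j(v):=\Phi^{j,i,b(v)}\big(x(\hat v)\big).$$

Call $\tau\in K'$ *good* if both of the following hold.

1. For all vertices $v_1,\dots,v_m$ of $\tau$, repetitions allowed, the word $(a_1(v_1),\dots,a_m(v_m))$ satisfies Lemma 4(a) with $x=x_\tau$.
2. For every sequence of $m+k$ distinct pairs $(j,v)$, with $j\in[m]$ and $v$ a vertex of $\tau$, the word formed by the letters $a_j(v)$ is on the list of the corresponding sequence of hash functions.

Otherwise $\tau$ is *bad*. Once the hash functions are fixed, goodness depends only on the colors, positions, and indices of the vertices of $\tau$.

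There are boundedly many conditions. Each involves distinct, hence independent, hash functions. By (5) and Lemma 4, for any fixed indices, $\tau$ is bad with probability $o(1)$.

Let $\varphi(\tau)$ be the fraction of the choices of indices on $\tau$ that make it bad. It is a function of the $(k+1)J$ independent families $(\Phi^{j,i,b})_{j\in[m]}$, and changing one family changes it by at most $1/J$. For any constant $\varepsilon_0>0$ and large $n$, the bounded differences inequality [19] gives
$$\Pr[\varphi(\tau)>\varepsilon_0]\le\exp\Big(-\frac{\varepsilon_0^2J}{2(k+1)}\Big).$$
Since $K'$ has $O(n^{k+1})$ simplices, we can fix the hash functions so that $\varphi(\tau)\le\varepsilon_0$ for all $\tau$. The constant $\varepsilon_0$ is specified in the next step.

*Step 3: Making every simplex good.* We choose the indices in rounds $d=0,\dots,k$. Round $d$ treats the vertices whose support has $d+1$ elements. At each moment, $\varphi(\tau)$ denotes the fraction of bad choices for the vertices of $\tau$ that have no index yet.

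In round $d$, consider a $d$-simplex $\sigma\in K$ and all $\tau\in K'$ that have a vertex with support exactly $\sigma$. Because supports form a chain, no $\tau$ is considered for two different simplices $\sigma$. For the same reason, the vertices of $\tau$ that have an index after this round are exactly those in $\sigma$.

The new value of $\varphi(\tau)$ is a function of the indices chosen in the interior of $\sigma$, and its average is the old value. This function is determined by the face of $\tau$ that lies in $\sigma$, together with the colors and positions of the other vertices. By (6), at most $Q$ distinct functions occur, where $Q$ is bounded. Choose the indices so that the sum of these distinct functions is at most its average.

Each round therefore multiplies our bound on $\varphi$ by at most $Q$. Take $\varepsilon_0=Q^{-(k+1)}/2$. After the last round, every $\varphi(\tau)$ is at most $1/2$ and is either $0$ or $1$. So every simplex is good.

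*Step 4: A complex with few $k$-cells.* Tag each letter with the hash function that produced it. Let $A_j$ be the finite set of tagged letters $a_j(v)$. For $\tau\in K'$, define a face of the polytope $\Delta(A_1)\times\dots\times\Delta(A_m)$ by
$$X_\tau:=\prod_{j=1}^m\Delta\big(\{a_j(v):v\text{ is a vertex of }\tau\}\big).$$
Let $X$ be the polyhedral complex formed by all the $X_\tau$ and their faces.

A $k$-dimensional face of $X_\tau$ is a product of $m$ simplices whose dimensions sum to $k$. It is thus specified by $m+k$ tagged letters. By condition 2, these form a word on the list of their hash functions. Hence
$$\dim H_k(X)\le\#\{k\text{-cells of }X\}\le\big(m(k+1)J\big)^{m+k}\,n^{1+1/\delta+\eta}=O(n^{\theta'}).\tag{7}$$

*Step 5: Factoring the inclusion.* Each assignment $v\mapsto a_j(v)$ defines a simplicial map $K'\to\Delta(A_j)$. Together they give a continuous map $f:K'\to X$ with $f(\tau)\subseteq X_\tau$.

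A vertex $\mathbf a$ of $X$ is a word of $m$ letters. Associate with it the convex set
$$U_{\mathbf a}:=\{\lambda\in\Delta(P):E(\lambda,y(\mathbf a))\le R^2\}\subseteq M_R.$$
If $\mathbf a$ is a vertex of $X_\tau$ and $\lambda\in\tau$, then (1), (5), and condition 1 give $E(\lambda,y(\mathbf a))\le1+\delta+\eta$. That is,
$$\tau\subseteq U_{\mathbf a}\quad\text{for every vertex }\mathbf a\text{ of }X_\tau.\tag{8}$$

For each cell $\kappa$ of $X$, choose a simplex $\tau$ with $\kappa\subseteq X_\tau$ and a point $\lambda_\kappa\in\tau$. Send the barycenter of $\kappa$ to $\lambda_\kappa$, and extend linearly over the barycentric subdivision of $X$. Call this map $\psi$.

Consider a flag $\kappa_0\subset\dots\subset\kappa_l$ and a vertex $\mathbf a$ of $\kappa_0$. By (8), all the points $\lambda_{\kappa_i}$ lie in $U_{\mathbf a}$. So $\psi$ maps the simplex of this flag into $U_{\mathbf a}$. In particular, $\psi$ maps $X$ to $M_R$.

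Finally, let $\lambda\in\tau$. The point $f(\lambda)$ lies in the simplex of a flag of faces of $X_\tau$. Thus there is a vertex $\mathbf a$ of $X_\tau$ with $\psi(f(\lambda))\in U_{\mathbf a}$, and (8) gives $\lambda\in U_{\mathbf a}$ as well. The straight-line homotopy from $\psi\circ f$ to the inclusion therefore stays in $M_R$. So $H_k(K)\to H_k(M_R)$ factors through $H_k(X)$, and (7) completes the proof. $\square$

To count the bars at all scales, we use nested nets as in [21]. Some care is needed to keep the constants independent of the dimension.

**Theorem 6.** *For every fixed $k\ge0$ and $c>1$,*
$$B_k(n,c)\le n^{c^2/(c^2-1)+o(1)}.$$

*Proof.* There are at most $n$ bars in degree zero, so let $k\ge1$. Fix $\theta'>\theta(c)$, and choose $b>1$ so close to one that $c/b^2>1$ and $\theta(c/b^2)<\theta'$.

Identify $p$ with $(p,w(p))\in\mathbb R^{D+1}$, so that $\pi_p(y)$ is its distance to $(y,0)$. All distances between points of $P$ in this proof are measured after this identification. Order the points greedily, each one farthest from its predecessors. Let $\iota(p)$ be the distance from $p$ to its predecessors, with $\iota=\infty$ for the first point.

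For each integer power $r$ of $b$, let $P_r=\{p:\iota(p)>(b-1)r\}$. Then $\mathrm d_P\le\mathrm d_{P_r}\le\mathrm d_P+(b-1)r$, and so
$$F_r(P)\subseteq F_{br}(P_r)\subseteq F_{cr/b}(P_r)\subseteq F_{cr/b}(P).$$
A bar of positive degree has positive birth. If its ratio exceeds $c$, it contains $[r,cr/b]$ for some such $r$.

Let $n_r$ count the points of $P_r$ that have another point of $P_r$ within distance $2cr$. At radius $cr/b$, the ball of any other point is empty or is a whole component. Such points do not affect $H_k$. Theorem 5, applied to the middle inclusion, therefore bounds the number of long bars by $C\sum_rn_r^{\theta'}$.

Points with $\iota>4cr$ are more than $4cr$ apart. If one of them is counted by $n_r$, then its neighbor has $\iota\le4cr$, and no two of them share a neighbor. Hence
$$n_r\le2\,\#\{p:(b-1)r<\iota(p)\le4cr\}.$$
Each point is counted on the right for $O(1)$ values of $r$, with a constant depending only on $b$ and $c$. So $\sum_rn_r=O(n)$. Since $\theta'>1$, it follows that $\sum_rn_r^{\theta'}=O(n^{\theta'})$. $\square$

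### 3.3 Point Sets with Many Long Bars

Fix an integer $s\ge2$. We start with a small complex that has many subcomplexes. Any $s$ of them share a $2$-cycle, but no $s+1$ of them do.

**Lemma 7.** *For every large $\nu$, there is a $2$-dimensional simplicial complex $\Gamma$ with $O(\log^2\nu)$ simplices and subcomplexes $\Gamma_1,\dots,\Gamma_\nu$ whose intersections $\Gamma_S=\bigcap_{a\in S}\Gamma_a$ satisfy*
$$H_2(\Gamma_S)\ne0\ \text{ if }|S|=s,\qquad H_2(\Gamma_S)=0\ \text{ if }|S|>s.$$

*Proof.* Let $N=\lceil C_0\ln\nu\rceil$, with $C_0$ large in terms of $s$. Take a uniformly random $0/1$ matrix with $N$ rows and $3\cdot2^{s-1}N$ columns. Independently, take uniformly random sets $I_1,\dots,I_\nu$ of column indices, and put $I_S=\bigcap_{a\in S}I_a$.

The expected size of $I_S$ is $3N/2$ when $|S|=s$ and $3N/4$ when $|S|=s+1$. By Chernoff's bound, $|I_S|>N$ in the first case and $|I_S|\le0.9N$ in the second, except with probability $e^{-\Omega(N)}$.

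Over any field, a subspace of dimension $l$ contains at most $2^l$ vectors with entries in $\{0,1\}$. So a given set of at most $0.9N$ columns is dependent with probability $e^{-\Omega(N)}$. By a union bound, we can arrange that no column is zero, that the columns in $I_S$ are dependent whenever $|S|=s$, and that they are independent whenever $|S|>s$.

Take a wedge of $N$ circles, one for each row. For each column, attach a disk along a loop that runs once around each circle whose entry is $1$. Each disk can be triangulated with $O(N)$ simplices so that the result $\Gamma$ is a simplicial complex. Let $\Gamma_a$ consist of the wedge and the disks in $I_a$. Then $H_2(\Gamma_S)$ is the space of linear relations among the columns in $I_S$. $\square$

Fix $g\ge0$ and put $k=s-1+2g$. Let $e_1,\dots,e_\nu$ be the standard basis of $\mathbb R^\nu$, and let $\Delta_S$ be the convex hull of $\{e_a:a\in S\}$. Write $\Gamma_S^g$ for the $g$-fold Cartesian power of $\Gamma_S$, and define
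$$T_j:=\bigcup_{1\le|S|\le j}\Delta_S\times\Gamma_S^g.$$
This is a Mayer–Vietoris blowup complex [23], filtered by the number of sets in an intersection. It is known that short local bars can combine into long global ones; see the approximate nerve theorem of Govc and Skraba [12]. The next lemma makes this happen for a number of classes far larger than the size of the cover.

**Lemma 8.** *The map $H_k(T_s)\to H_k(T_{s+g})$ is injective, and $\dim H_k(T_s)\ge(1-o(1))\binom\nu s$.*

*Proof.* The product cell structure gives
$$H_i(T_j,T_{j-1})\cong\bigoplus_{|S|=j}H_{i-j+1}(\Gamma_S^g).\tag{9}$$
If $|S|>s$, then $\Gamma_S$ has no homology above degree one. By the Künneth formula, $\Gamma_S^g$ has none above degree $g$. For $s<j\le s+g$, we have $k+2-j\ge g+1$, so (9) gives $H_{k+1}(T_j,T_{j-1})=0$. Each of the maps $H_k(T_{j-1})\to H_k(T_j)$ in this range is therefore injective.

If $|S|=s$, then $H_{2g}(\Gamma_S^g)\ne0$. So (9) gives $\dim H_k(T_s,T_{s-1})\ge\binom\nu s$. The complex $T_{s-1}$ has only $O(\nu^{s-1}\log^{2g}\nu)$ cells. The dimension bound now follows from the exact sequence
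$$H_k(T_s)\to H_k(T_s,T_{s-1})\to H_{k-1}(T_{s-1}).\qquad\square$$

**Theorem 9.** *Fix integers $s\ge2$ and $g\ge0$ and a number $c>1$ with*
$$c^2<\frac{1-1/(s+g+1)}{1-1/s}.$$
*There are unweighted Euclidean sets of at most $n$ points with $\Omega(n^s/\log^{2gs}n)$ bars of ratio greater than $c$ in degree $s-1+2g$.*

*Proof.* Put $\alpha=\sqrt{1-1/s}$ and $\alpha'=\sqrt{1-1/(s+g+1)}$. Realize $\Gamma$ by giving each vertex its own coordinate axis and placing it at $7$ times the unit vector. Define
$$Z_a:=\{e_a\}\times\Gamma_a^g,\qquad Z:=\bigcup_aZ_a.$$
We write points of the ambient space as $(y,z)$, with $y\in\mathbb R^\nu$ and $z=(z_1,\dots,z_g)$.

Every point of $T_s$ is within $\alpha$ of $Z$. Indeed, if $y\in\Delta_S$ and $|S|\le s$, then
$$\sum_{a\in S}y_a\|y-e_a\|^2=1-\|y\|^2\le\alpha^2.$$

Let $O$ be the set of points at distance less than $\alpha'$ from $Z$. We construct a continuous map $\Psi:O\to T_{s+g}$. Given $(y,z)\in O$, let $S$ be the set of $a$ such that $Z_a$ is at distance less than $\alpha'$. The average squared distance from $y$ to any $s+g+1$ basis vectors is at least $\alpha'^2$. Hence $1\le|S|\le s+g$. Let $y'\in\Delta_S$ have coordinates proportional to
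$$\max\{0,\ \alpha'-\mathrm{dist}((y,z),Z_a)\}.$$

Obtain $z_i'$ from $z_i$ by subtracting $1$ from each coordinate, taking positive parts, and rescaling so that the coordinates sum to $7$. To see that this is defined, take $a\in S$. Then $z_i$ is at distance less than $1$ from a simplex of $\Gamma_a$. That simplex has at most three vertices, so some coordinate of $z_i$ exceeds $7/3-1>1$. Moreover, every coordinate that exceeds $1$ belongs to a vertex of that simplex. So $z_i'\in\Gamma_a$ for every $a\in S$. We may therefore set
$$\Psi(y,z):=(y',z')\in\Delta_S\times\Gamma_S^g.$$

The map $\Psi$ sends each closed cell of $T_s$ into itself. For the first factor, $\|y-e_a\|<1$ forces $y_a>0$. For the other factors, the support of $z_i'$ is contained in that of $z_i$. The cells are convex, so the restriction of $\Psi$ to $T_s$ is homotopic to the inclusion $T_s\subseteq T_{s+g}$.

Choose a constant $\xi>0$ with $c(\alpha+\xi)<\alpha'$. Each $Z_a$ consists of $O(\log^{2g}\nu)$ cells of bounded dimension and diameter. So $Z$ has a $\xi$-dense subset $P$ of size $O(\nu\log^{2g}\nu)$. We obtain
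$$T_s\subseteq F_{\alpha+\xi}(P)\subseteq F_{c(\alpha+\xi)}(P)\subseteq O\xrightarrow{\ \Psi\ }T_{s+g}.$$
By Lemma 8, the composite has rank $\Omega(\nu^s)$ on $H_k$. So $\Omega(\nu^s)$ bars contain the closed interval $[\alpha+\xi,\,c(\alpha+\xi)]$. Taking $\nu$ to be a small multiple of $n/\log^{2g}n$ completes the proof. $\square$

**Remark 10.** The condition on $c$ is strict, so we may apply Theorem 9 with a slightly larger ratio and then project at random [22, 13]. The same lower bound thus holds in $O(\log n)$ dimensions.

### 3.4 Thresholds

Define the exponents
$$b_k(c):=\limsup_{n\to\infty}\frac{\log B_k(n,c)}{\log n},\qquad b(c):=\sup_kb_k(c).$$

**Theorem 11.** *For every $c>1$,*
$$\lceil\theta(c)\rceil-1\le b(c)\le\theta(c).$$
*In particular, for each integer $s\ge2$, we have $b(c)\ge s$ if $c<\sqrt{s/(s-1)}$, and $b(c)<s$ if $c>\sqrt{s/(s-1)}$. Moreover, for $k\ge1$ and $0<\varepsilon\le1$,*
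$$b_k(1+\varepsilon)=\Theta\big(\min\{k,1/\varepsilon\}\big),$$
*with absolute constants.*

*Proof.* The upper bounds follow from Theorem 6 and from $b_k\le k+1$.

Degree zero gives $b(c)\ge1$. For an integer $s\ge2$, the inequality $s<\theta(c)$ is equivalent to $c^2<s/(s-1)$. In that case, Theorem 9 applies for all large $g$ and gives $b(c)\ge s$.

For the last lower bound, let $s$ be the largest integer with
$$s\le\min\Big\{\frac{k+1}3,\frac1{6\varepsilon}\Big\}\qquad\text{and}\qquad s\equiv k+1\pmod 2.$$
If $s\ge2$, then $g=(k+1-s)/2\ge s$, and
$$\frac{1-1/(s+g+1)}{1-1/s}\ge\frac{2s^2}{2s^2-s-1}>1+\frac1{2s}\ge(1+\varepsilon)^2.$$
So $b_k(1+\varepsilon)\ge s$. Otherwise $\min\{k,1/\varepsilon\}=O(1)$, and distant copies of a fixed dense sample of the $k$-sphere give $b_k(1+\varepsilon)\ge1$. $\square$

**Corollary 12.** *Fix $c>1$. For every fixed $k$, the distance function to $n$ weighted points in any Euclidean space has a $c$-approximation through degree $k$ of size at most $n^{c^4/(c^4-1)+o(1)}$. For every integer $s$ with $2\le s<c^4/(c^4-1)$, there is a fixed $k$ for which some unweighted point sets require size $n^{s-o(1)}$.*

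*Proof.* Realize the degree-zero barcode by a filtered star whose center is born first. For each bar of ratio greater than $c^2$ in a degree $j$ with $1\le j\le k$, attach the boundary of a new $(j+1)$-simplex to the center at the birth of the bar, and fill it at its death. This is a $c$-approximation through degree $k$, and Theorem 6 bounds its size.

Conversely, every bar of ratio greater than $c^2$ must be matched, and each bar of an approximation is created by its own simplex. So Theorem 9, applied with ratio $c^2$, gives the lower bound. $\square$

## 4 Discussion

In any fixed degree, the number of bars of ratio greater than $c$ has exponent at most $c^2/(c^2-1)$, whatever the dimension. The two halves of the argument meet for a geometric reason. Suppose that $s$ mutually orthogonal points on a sphere of radius $c$ have a minimum enclosing ball of radius one. Then $s=\theta(c)$, and there are about $n^s$ ways to choose such a group from $n$ orthogonal points. Lemma 4 says that no configuration makes the barycenter of a unit simplex more expensive to locate within distance $\sqrt{c^2-1}$. Theorem 9 says that about as many homology classes can be kept alive until the balls almost reach the center of the sphere.

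**Size and running time** Corollary 12 is an existence statement. The proof of Theorem 5 visits every simplex of the $k$-skeleton of the Čech complex, and its constants grow quickly with $k$. We do not claim an algorithm whose running time has the same exponent.

**Open Problems** The bounds in Theorem 11 meet as $c$ increases to each threshold $\sqrt{s/(s-1)}$. We have not determined $b(c)$ between the thresholds or at the thresholds themselves. In particular, we do not know whether $b(c)=\theta(c)$ can hold when $\theta(c)$ is not an integer.

Our argument fixes the degree before letting $n$ grow. Long bars also occur in degrees proportional to $\log n$, where the count in (7) is no longer useful. It would be interesting to know whether the precise exponent $c^2/(c^2-1)$ remains valid there, and whether the same thresholds govern the higher-order nearest neighbor distances of [22].
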